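# Multi-objective Ranking and Selection: A Short Proof of the Exact Misclassification Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the Pareto set of finitely many simulated systems is estimated by the Pareto set of their sample means. Applegate, Feldman, Hunter, and Pasupathy [2018] give the exact decay rate of the probability that this estimate is wrong, for independent systems with i.i.d. nondegenerate multivariate normal output and a deterministic allocation. We prove their theorem directly from the normal density. The proof (a) uses no large deviations theorem; (b) treats all errors at once, with no union bound and no rates for individual error events; and (c) allows tied means and sampling proportions that tend to zero. A short further argument gives the same formula for independent non-normal systems with positive sampling proportions, provided their sample means obey large deviations principles with good convex rate functions that vanish at the true means and are finite near a common point.

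**Key words:** multi-objective, ranking and selection, decay rate, Laplace's method

## 1 Introduction

In *multi-objective ranking and selection* (MORS), each of $r$ systems has $d$ unknown expected objective values, and the goal is to find the systems that no other system dominates. A fixed-budget procedure divides $n$ simulation replications among the systems and reports those whose sample means are non-dominated. A *misclassification* (MC) occurs when the reported set is not the true Pareto set.

The main theorem of Applegate et al. [2018, Theorem 1] expresses the exponential decay rate of $\mathbb P\{\mathrm{MC}\}$ as the least of finitely many quadratic programs. They call this value the *brute force rate*, and their SCORE allocations are approximations to its maximizer. Their derivation splits MC into misclassification by exclusion (MCE) and by inclusion (MCI), splits each again, finds a large deviations rate for every part, and recombines the rates. For the first split, the MCE rate, and the full proof of the MCI rate, they refer to Feldman [2017].

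We show that none of these intermediate rates is needed. Under the normal model in which the theorem is stated, §4 gives a complete proof that invokes no outside result beyond the Cauchy–Schwarz inequality.

### 1.1 Commentary on the Proof

We regard $\mathbb P\{\mathrm{MC}\}$ as one integral of one normal density over a fixed subset of $\mathbb R^{rd}$. Three observations determine its rate.

1. (One form for both errors.) Up to ties, an error occurs when a single system, the *challenger*, beats certain Pareto systems on certain objectives. The brute force rate is the least cost of such a configuration.

2. (One likelihood ratio for the upper bound.) We compare the density of the sample means with the density of a single replication from each system. Their ratio is uniformly small on the whole error set, so the number of ways to err plays no role.

3. (One cube for the lower bound.) Lowering the challenger and raising all other systems breaks every relevant tie in the challenger's favor. Hence each such configuration is a corner of a cube of errors. A cube of side $1/n$ already carries enough probability.

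### 1.2 Organization

We review earlier work in §2 and formulate the problem in §3. The proof occupies §4. In §5 we treat non-normal output, for which Applegate et al. [2018, §3.2] remark that their result also holds.

### 1.3 Notation and Convention

For $\mathbf y,\mathbf y'\in\mathbb R^d$, we write $\mathbf y\leqq\mathbf y'$ if $y_k\le y'_k$ for every $k$. If also $\mathbf y\ne\mathbf y'$, then $\mathbf y$ *dominates* $\mathbf y'$. A *configuration* $\mathbf x=(\mathbf x_1,\ldots,\mathbf x_r)\in\mathbb R^{rd}$ assigns the vector $\mathbf x_s=(x_{s1},\ldots,x_{sd})$ to system $s$. A minimum over an empty set is $+\infty$.

## 2 Related Literature

The rate formula is not new, and our two main ingredients have precedents. We discuss (a) earlier rate calculations and (b) the origins of those ingredients.

### 2.1 Previous Work on Decay Rates

Glynn and Juneja [2004] obtain the false selection rate for one objective by applying a large deviations principle (LDP) to each pairwise comparison. Hunter and McClosky [2016] and Feldman and Hunter [2018] treat two objectives by means of phantom Pareto systems. For general $d$, Li et al. [2018] bound the rate, and Feldman [2017] and Applegate et al. [2018] find it exactly. Our description of Feldman's thesis follows the account in the latter paper. Table 1 compares that derivation with ours.

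**Table 1:** The two proofs under normality, with $p$ Pareto systems.

| Step | Applegate et al. [2018] | This paper |
|---|---|---|
| Describe the error set | Two event identities, one quoted | Two inclusions (Lemma 1) |
| Estimate probabilities | An LDP for each of $p(p-1)+(r-p)d^p$ events | Two bounds on one density |
| Show that limits exist | Needed for every event | Needed only for $\mathbb P\{\mathrm{MC}\}$, where the two bounds meet |
| Combine event rates | Largest-term principle | Not needed |

### 2.2 Previous Work on the Ingredients

Our Lemma 1 is a version of the decomposition in Feldman [2017] and Applegate et al. [2018, §4.1]. The same decomposition appears in the bandit literature as Lemma 1 of Crepon et al. [2024].

Estimating an integral by the largest value of its integrand is Laplace's method. Russo [2016, Proposition 5] applies it to posterior probabilities in single-objective selection, with priors on a compact set. Kone et al. [2025, Theorem 2] find the optimal decay rate of the Gaussian posterior probability of a wrong Pareto set. Their argument must handle adaptive sampling and passes through auxiliary lemmas on unions of convex sets. Our contribution is a short route to the static formula, in which the challenger's cube disposes of all questions about ties and boundaries.

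## 3 Problem Setting and Formulation

### 3.1 Problem Statement

Let $\mathcal S=\{1,\ldots,r\}$ with $r\ge2$ index the systems, and let $\mathcal D=\{1,\ldots,d\}$ index the objectives, which are to be minimized. For a configuration $\mathbf x$, let $\mathcal P(\mathbf x)$ be the set of $s\in\mathcal S$ such that no $\mathbf x_{s'}$ dominates $\mathbf x_s$. System $s$ has mean vector $\mathbf g(s)$. The true Pareto set is $\mathcal P:=\mathcal P(\mathbf g(1),\ldots,\mathbf g(r))$, and $\mathcal P^c:=\mathcal S\setminus\mathcal P$.

Fix proportions $\alpha_s\ge0$ with $\sum_s\alpha_s=1$. At budget $n$, system $s$ receives a deterministic number $n_s\ge1$ of replications, where $n_s/n\to\alpha_s$. This includes any rounding of $n\alpha_s$ to a positive integer. Let $\widehat{\boldsymbol G}$ be the configuration of sample means. Then

$$\mathrm{MC}=\{\widehat{\boldsymbol G}\in\mathcal A\},\qquad \mathcal A:=\{\mathbf x\in\mathbb R^{rd}:\mathcal P(\mathbf x)\ne\mathcal P\}.$$

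### 3.2 Assumptions

**Assumption 1.** *All replications are mutually independent. Those of system $s$ are multivariate normal with mean $\mathbf g(s)$ and positive definite covariance matrix $\Sigma(s)$, whose diagonal entries are $\sigma_1^2(s),\ldots,\sigma_d^2(s)$.*

This is Assumption 2 of Applegate et al. [2018]. We do not need their Assumption 1, which excludes ties with Pareto systems. For $\mathbf y\in\mathbb R^d$ and $a\in\mathbb R$, put

$$I_s(\mathbf y):=\tfrac12(\mathbf y-\mathbf g(s))^\intercal\Sigma(s)^{-1}(\mathbf y-\mathbf g(s)),\qquad J_{sk}(a):=\frac{(a-g_k(s))^2}{2\sigma_k^2(s)}.$$

The *cost* of a configuration is $I(\mathbf x):=\sum_s\alpha_sI_s(\mathbf x_s)$.

## 4 A Direct Derivation of the Misclassification Rate

We first recall the formula. For distinct $i,i'\in\mathcal P$, for $j\in\mathcal P^c$, and for $\boldsymbol\kappa=(\kappa_i)_{i\in\mathcal P}\in\mathcal K:=\mathcal D^{\mathcal P}$, let

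$$R^{\mathrm{MCE}}_{i'i}:=\inf_{\mathbf x_{i'}\leqq\mathbf x_i}\big[\alpha_iI_i(\mathbf x_i)+\alpha_{i'}I_{i'}(\mathbf x_{i'})\big],$$

$$R^{\mathrm{MCI}}_{j\boldsymbol\kappa}:=\inf_{x_{j\kappa_i}\le x_{i\kappa_i}\ \forall i\in\mathcal P}\Big[\alpha_jI_j(\mathbf x_j)+\sum_{i\in\mathcal P}\alpha_iJ_{i\kappa_i}(x_{i\kappa_i})\Big].$$

Applegate et al. [2018] also require $\mathbf x_{i'}\ne\mathbf x_i$ in the first infimum, which by continuity does not change its value. The brute force rate is

$$z^{\mathrm{bf}}:=\min\Big(\min_{i,i'\in\mathcal P,\ i\ne i'}R^{\mathrm{MCE}}_{i'i},\ \min_{j\in\mathcal P^c,\ \boldsymbol\kappa\in\mathcal K}R^{\mathrm{MCI}}_{j\boldsymbol\kappa}\Big).$$

### 4.1 The Error Set and Its Least Cost

The constraints in these programs define the *error cones*

$$\mathcal C_{i'i}:=\{\mathbf x:x_{i'k}\le x_{ik}\ \forall k\in\mathcal D\},\qquad \mathcal C_{j\boldsymbol\kappa}:=\{\mathbf x:x_{j\kappa_i}\le x_{i\kappa_i}\ \forall i\in\mathcal P\},$$

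whose *challengers* are $i'$ and $j$, respectively. Every defining inequality has the challenger on the left and a different system on the right. For an error cone $\mathcal C$, let $\mathcal C^\circ$ be the set where all its inequalities are strict. Let $\mathcal F$ be the union of the error cones.

**Lemma 1.** *Every error cone $\mathcal C$ satisfies $\mathcal C^\circ\subseteq\mathcal A$, and $\mathcal A\subseteq\mathcal F$.*

*Proof.* If $\mathbf x\in\mathcal C^\circ_{i'i}$, then $i\in\mathcal P\setminus\mathcal P(\mathbf x)$. If $\mathbf x\in\mathcal C^\circ_{j\boldsymbol\kappa}$, choose among the systems $s$ with $\mathbf x_s\leqq\mathbf x_j$ one whose coordinate sum is least. It is non-dominated. It is not in $\mathcal P$, since $x_{i\kappa_i}>x_{j\kappa_i}$ for each $i\in\mathcal P$. In both cases $\mathbf x\in\mathcal A$.

Now let $\mathbf x\notin\mathcal F$. Each $j\in\mathcal P^c$ is dominated in $\mathbf x$ by a member of $\mathcal P$. Otherwise we could pick, for each $i\in\mathcal P$, an objective $\kappa_i$ with $x_{j\kappa_i}\le x_{i\kappa_i}$, and then $\mathbf x\in\mathcal C_{j\boldsymbol\kappa}$. If some $i\in\mathcal P$ were dominated, then by transitivity it too would be dominated by some $i'\in\mathcal P$, and $\mathbf x\in\mathcal C_{i'i}$. Hence $\mathcal P(\mathbf x)=\mathcal P$. □

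**Lemma 2.** $z^{\mathrm{bf}}=\inf_{\mathbf x\in\mathcal F}I(\mathbf x)$.

*Proof.* By Cauchy–Schwarz, $(y_k-g_k(s))^2\le2\sigma_k^2(s)I_s(\mathbf y)$, with equality when $\mathbf y-\mathbf g(s)$ is a multiple of the $k$th column of $\Sigma(s)$. Thus

$$\inf\{I_s(\mathbf y):y_k=a\}=J_{sk}(a).\tag{1}$$

Minimize $I$ over an error cone, taking the unconstrained coordinates first. A system absent from the constraints contributes $0$, at $\mathbf x_s=\mathbf g(s)$. In $\mathcal C_{j\boldsymbol\kappa}$, each $i\in\mathcal P$ is constrained only through $x_{i\kappa_i}$, so by (1) it contributes $\alpha_iJ_{i\kappa_i}(x_{i\kappa_i})$. What remains is the program defining $R^{\mathrm{MCE}}_{i'i}$ or $R^{\mathrm{MCI}}_{j\boldsymbol\kappa}$. □

### 4.2 The Decay Rate

**Theorem 1** (Applegate et al. [2018])**.** *Under Assumption 1, with deterministic sample sizes $n_s\geq 1$ such that $n_s/n\to\alpha_s$,*

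$$-\lim_{n\to\infty}\frac1n\log\mathbb P\{\mathrm{MC}\}=z^{\mathrm{bf}}.$$

*Proof.* Let $\phi(\mathbf x)=c\,e^{-\sum_sI_s(\mathbf x_s)}$ be the joint density of one replication from each system, where $c>0$ is its normalizing constant. The density of $\widehat{\boldsymbol G}$ is

$$f_n(\mathbf x)=c\,b_n\,e^{-\sum_sn_sI_s(\mathbf x_s)}=b_n\,\phi(\mathbf x)\,e^{-\sum_s(n_s-1)I_s(\mathbf x_s)},$$

where $b_n:=\prod_sn_s^{d/2}$ satisfies $0\le\log b_n=O(\log n)$.

*Upper bound.* Fix $t\in(0,1)$. For large $n$, we have $n_s-1\ge tn\alpha_s$ for all $s$. Lemmas 1 and 2 give $I\ge z^{\mathrm{bf}}$ on $\mathcal A$, and $\phi$ integrates to one. Therefore

$$\mathbb P\{\mathrm{MC}\}=\int_{\mathcal A}f_n\le b_n\,e^{-tnz^{\mathrm{bf}}}.\tag{2}$$

Letting $n\to\infty$ and then $t\uparrow1$ yields $\liminf_n-\frac1n\log\mathbb P\{\mathrm{MC}\}\ge z^{\mathrm{bf}}$.

*Lower bound.* Fix a point $\mathbf x$ in an error cone $\mathcal C$. Let $\mathcal Q_n$ be the open cube of configurations obtained from $\mathbf x$ by lowering each coordinate of the challenger, and raising each other coordinate, by amounts in $(0,1/n)$. These moves make every inequality of $\mathcal C$ strict, so $\mathcal Q_n\subseteq\mathcal C^\circ\subseteq\mathcal A$. Therefore

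$$\mathbb P\{\mathrm{MC}\}\ge\int_{\mathcal Q_n}f_n\ge c\,n^{-rd}\exp\Big(-\sum_sn_s\sup_{\mathbf x'\in\mathcal Q_n}I_s(\mathbf x'_s)\Big).\tag{3}$$

By continuity, the suprema tend to $I_s(\mathbf x_s)$, so $\limsup_n-\frac1n\log\mathbb P\{\mathrm{MC}\}\le I(\mathbf x)$. Take the infimum over $\mathbf x\in\mathcal F$ and apply Lemma 2. □

### 4.3 Two Consequences

The same two inequalities bound the error in the exponential approximation.

**Corollary 1.** *Under Assumption 1, if every $\alpha_s>0$ and every $n_s-n\alpha_s$ is bounded, then $\log\mathbb P\{\mathrm{MC}\}=-nz^{\mathrm{bf}}+O(\log n)$.*

*Proof.* There is a constant $\beta>0$ with $n_s-1\ge(n-\beta)\alpha_s$ for all $s$ and $n$. So (2) holds with $t=1-\beta/n$ once $n>\beta$. Since $\mathcal F$ is closed and $I$ has compact level sets, some $\mathbf x\in\mathcal F$ has $I(\mathbf x)=z^{\mathrm{bf}}$. Each $I_s$ is locally Lipschitz, so at this $\mathbf x$ the sum in (3) is $nz^{\mathrm{bf}}+O(1)$. □

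Lemma 2 also displays $z^{\mathrm{bf}}$ as an infimum of linear functions of $\boldsymbol\alpha$. This gives the concavity of the allocation problem in Applegate et al. [2018, §4.2].

## 5 Extension to Non-normal Output

Without normality there need not be a density, and the rate functions are defined through an LDP. Random vectors $\boldsymbol Y_m$ obey an LDP with *good* rate function $H\ge0$ if $H$ has compact level sets and

$$\liminf_m-\tfrac1m\log\mathbb P\{\boldsymbol Y_m\in\mathcal B\}\ge\inf_{\mathcal B}H,\qquad \limsup_m-\tfrac1m\log\mathbb P\{\boldsymbol Y_m\in\mathcal U\}\le\inf_{\mathcal U}H$$

for all closed sets $\mathcal B$ and open sets $\mathcal U$.

**Assumption 2.** *The systems are simulated independently, and*

*(a) the mean of $m$ replications from system $s$ obeys an LDP with a good convex rate function $I_s$, where $I_s(\mathbf g(s))=0$;*

*(b) all the $I_s$ are finite in a neighborhood of some common point $\mathbf w\in\mathbb R^d$.*

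Part (a) is what the Gärtner–Ellis theorem provides under its usual hypotheses [Dembo and Zeitouni, 1998, Theorem 2.3.6]. Part (b) follows from the customary requirement that the convex hull of the means lie in the interior of every effective domain [see, e.g., Feldman and Hunter, 2018].

We now define $J_{sk}$ by (1). By the contraction principle, this is the rate function of the $k$th coordinate of the sample mean [Dembo and Zeitouni, 1998, Theorem 4.2.1]. With these $I_s$ and $J_{sk}$, define $I$ and $z^{\mathrm{bf}}$ as before.

We use one standard fact. If finitely many independent sequences of random vectors obey LDPs with good rate functions, then their concatenation obeys an LDP whose rate function is the sum [Lynch and Sethuraman, 1987; Dembo and Zeitouni, 1998, Exercise 4.2.7].

**Theorem 2.** *Under Assumption 2, with deterministic sample sizes such that $n_s/n\to\alpha_s>0$ for all $s$, we have $-\lim_n\frac1n\log\mathbb P\{\mathrm{MC}\}=z^{\mathrm{bf}}$.*

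*Proof.* Lemma 1 is deterministic. Lemma 2 uses only (1) and $I_s\ge0=I_s(\mathbf g(s))$. Thus both still hold.

Indexed by $n$, the sample mean of system $s$ obeys an LDP with rate function $\alpha_sI_s$, so $\widehat{\boldsymbol G}$ obeys one with rate function $I$. The set $\mathcal F$ is closed and each $\mathcal C^\circ$ is open. By the two lemmas, it therefore suffices to show that $\inf_{\mathcal C^\circ}I=\inf_{\mathcal C}I$ for each error cone $\mathcal C$.

Let $\mathbf v$ place the challenger at $\mathbf w-\varepsilon\mathbf 1$ and all other systems at $\mathbf w+\varepsilon\mathbf 1$. For small $\varepsilon>0$, we have $\mathbf v\in\mathcal C^\circ$ and $I(\mathbf v)<\infty$. For $\mathbf x\in\mathcal C$ and $t\in(0,1)$, the point $(1-t)\mathbf x+t\mathbf v$ lies in $\mathcal C^\circ$. By convexity, its cost is at most $(1-t)I(\mathbf x)+tI(\mathbf v)$. Let $t\downarrow0$. □

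The equality of the two infima also shows that, here too, requiring $\mathbf x_{i'}\ne\mathbf x_i$ does not change $R^{\mathrm{MCE}}_{i'i}$.

Part (b) of Assumption 2 cannot simply be dropped. Let $r=d=2$, with i.i.d. output uniform on $\{0,1\}^2$ for system 1 and uniform on $\{1,2\}\times\{3,4\}$ for system 2. The first sample mean always dominates the second, so $\mathbb P\{\mathrm{MC}\}=0$. Yet the constraint $x_{21}\le x_{11}$ can be met at finite cost, with both coordinates equal to $1$, and $z^{\mathrm{bf}}=\log2$.

## 6 Concluding Remarks

The brute force rate is the least cost of a configuration in which some challenger wins or ties. For independent normal systems and a deterministic allocation, a likelihood ratio bound and a small cube show that this cost is the decay rate of $\mathbb P\{\mathrm{MC}\}$. The enumeration over $\mathcal K$ is needed to write the cost as a list of quadratic programs, but it does not enter either probability estimate.

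## References

E. A. Applegate, G. Feldman, S. R. Hunter, and R. Pasupathy. Multi-objective ranking and selection: optimal sampling laws and tractable approximations via SCORE. Preprint, version of July 29, 2018.

É. Crepon, A. Garivier, and W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. In *Proceedings of AISTATS*, 2024. arXiv:2501.17513.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, New York, 2nd edition, 1998.

G. Feldman. *Sampling laws for multi-objective simulation optimization on finite sets*. PhD thesis, Purdue University, 2017.

G. Feldman and S. R. Hunter. SCORE allocations for bi-objective ranking and selection. *ACM Transactions on Modeling and Computer Simulation*, 28(1):7:1–7:28, 2018.

P. W. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, pages 577–585, 2004.

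S. R. Hunter and B. McClosky. Maximizing quantitative traits in the mating design problem via simulation-based Pareto estimation. *IIE Transactions*, 48(6):565–578, 2016.

C. Kone, M. Jourdan, and E. Kaufmann. Pareto set identification with posterior sampling. In *Proceedings of AISTATS*, 2025. arXiv:2411.04939.

J. Li, W. Liu, G. Pedrielli, L. H. Lee, and E. P. Chew. Optimal computing budget allocation to select the non-dominated systems – a large deviations perspective. *IEEE Transactions on Automatic Control*, 2018. doi: 10.1109/TAC.2017.2779603.

J. Lynch and J. Sethuraman. Large deviations for processes with independent increments. *Annals of Probability*, 15(2):610–627, 1987.

D. Russo. Simple Bayesian algorithms for best-arm identification. arXiv:1602.08448, 2016.
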